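# Leakage and Emulation: Two Converses to the Lévy–Khintchine Construction of Streaming Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

Pettie and Wang turn a Lévy process with characteristic exponent $f$ into a sketch for the moment $f(\mathbf x)=\sum_{v\in[n]}f(\mathbf x(v))$. They also turn a subordinator with Laplace exponent $G$ into an exact emulation of HyperLogLog for $G(\mathbf x)$. Other functions have small sketches too, so space alone does not single out either class. We show that space and the *distribution of the output* together single out both. Our results concern fixed non-negative functions and worst-case space in the random oracle model.

* **Leakage.** Call an estimator *leak-free* if its output distribution depends only on $f(\mathbf x)$. Real characteristic exponents have leak-free $(1\pm\epsilon)$-estimators using $O(\epsilon^{-2}\log^2n)$ bits, when the stream length and the moment are polynomially bounded. Every other $f$ that is integer-valued on $\mathbb N$ or $\mathbb Z^d$, or continuous on $\mathbb R^d$, needs $\Omega(n^{1/3})$ bits for any leak-free constant-factor approximation. The exponent $1/3$ is optimal: Pettie and Wang's 0-1-5 function has leak-free complexity $\tilde\Theta(n^{1/3})$.
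* **Emulation.** When $G$ is a Laplace exponent, one bit suffices to accept an incremental stream with probability $e^{-tG(\mathbf x)}$. For every other $G$ on $\mathbb N$ and every sufficiently small fixed $t>0$, this takes $\Omega(n)$ bits. So exact emulation of HyperLogLog or PCSA extends to no further function on $\mathbb N$ in sublinear space.

Both lower bounds hold for arbitrary algorithms making a constant number of passes.

## 1 Introduction

Alon, Matias, and Szegedy [AMS96] asked which functions of a frequency vector can be approximated in small space. Indyk's stable sketch [Ind06] answered this for $F_p$, $0<p\le2$, and did so with an extra property: the distribution of its registers is determined by the quantity being estimated. The error of such a sketch can be tabulated once for all inputs, and its output discloses nothing else about the data.

Pettie and Wang [PW24] placed this sketch and many others in one framework. Their Lévy-Tower estimates the $f$-moment for every characteristic exponent $f$. For stable processes and subordinators they prove *emulation* theorems, which give the extra property, while they note that other processes leak information about unrelated moments. They also observe that their class omits some easy functions, such as the *0-1-5 function*
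$$f(0)=0,\qquad f(\pm1)=1,\qquad f(x)=5\ \text{ for }|x|\ge2 .$$
This paper determines how far the distributional guarantees can be extended by any algorithm.

**Definition 1 (model).** Let $M$ be $\mathbb N=\{0,1,\dots\}$ (incremental streams), or $\mathbb Z^d$ or $\mathbb R^d$ (turnstile streams). A vector $\mathbf x\in M^n$ starts at zero and receives at most $n^C$ updates $\mathbf x(v)\gets\mathbf x(v)+y$, where $y\in M$ and $C\ge2$ is a constant. An algorithm has a random oracle, fresh coins, and unlimited computation. It makes $P$ passes and keeps at most $s\ge1$ bits between updates. All target functions map $M$ to $\mathbb R_+$, vanish at $0$, and do not depend on $n$.

**Problem 1 (estimation without leakage).** A *$\kappa$-estimator* returns a number in $[f(\mathbf x)/\kappa,\kappa f(\mathbf x)]$ with probability at least $2/3$ whenever $1\le f(\mathbf x)\le n^C$. A $(1\pm\epsilon)$-estimator is defined likewise. An estimator has *leakage* $\delta$ if, for any two streams with the same $f$-moment, its output distributions are within total variation distance $\delta$. It is *leak-free* if $\delta=0$. Probabilities include the choice of oracle.

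**Problem 2 (emulation).** A *$(G,t)$-cell* is an algorithm that accepts each incremental stream with probability $e^{-tG(\mathbf x)}$.

A cell can be read off an emulated PCSA or HyperLogLog sketch. It can also be read off the score $h_*\sim\mathrm{Exp}(G(\mathbf x))$ of the Lévy-Min-Sampler [PW24], by testing whether $h_*>t$.

The closest earlier work is as follows.

**Tractability.** Zero-one laws for ordinary estimation appear in [BO10, BCWY16], and Wang [Wan25] develops the harmonic approach further. Andoni, Krauthgamer, and Razenshteyn [AKR15] derive embeddings of norms from sketches. These characterizations concern accuracy alone, by which standard the 0-1-5 function is easy.

**Private approximation.** Zero leakage is the perfect form of *functional privacy*, introduced by Feigenbaum et al. [FIM+06], without a bound on the simulator's running time. They gave a protocol with $\tilde O(\sqrt n)$ communication for Hamming distance. Polylogarithmic bounds followed for Euclidean distance [IW06] and for $L_p$ norms in streams [MM09]. Woodruff [Woo11] gave a general transformation for two-party sums of non-negative terms. These later results tolerate negligible statistical or computational leakage. We know of no earlier characterization of the perfect case. The space lower bounds of [ELM26] concern differential privacy, a different requirement.

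**Exact distributions.** Cohen [Coh17] reduced soft-capping statistics to distinct counting, and treated hard caps by differences of sketches. Jayaram, Woodruff, and Zhou [JWZ22] proved that turnstile sampling with additive error $\delta$ needs $\Omega(\min\{n,\log(1/\delta)\})$ bits. Their bound uses deletions and holds for every weight function that is positive away from zero, so it does not separate one such function from another.

### 1.1 Why Lévy Processes Are Necessary

A leak-free algorithm accepts with a probability that is a function of one number, the moment. We probe this function with signed combinations of inputs that have small discrepancy.

Adding a non-zero coordinate moves the moment up. When $f$ is not a characteristic exponent, there is also a signed combination that moves it *down* on average. A spectral argument turns these two moves into strong bounds on all high-order differences of the acceptance probability. After smoothing, that probability is close to a polynomial of degree $O(s)$ for moments between about $s$ and about $n$.

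An estimator must change its behavior within a constant factor of the left endpoint. By Markov's inequality for polynomials, this takes degree $\Omega(\sqrt{n/s})$. Hence $s^3=\Omega(n)$.

For emulation, we split a Poisson-like input among many players and condition on acceptance. A short transcript cannot reveal which player holds an item. Each frequency must therefore remain close to a mixture of Poisson variables, and this forces $G$ to be a Laplace exponent.

### 1.2 New Results

Call $f:M\to\mathbb R_+$ a *Lévy function* if it is the restriction to $M$ of the characteristic exponent of a symmetric Lévy process. Our first theorem is a modest modification of the Lévy-Tower.

**Theorem 1 (leak-free tower).** Every Lévy function has a one-pass, mergeable, leak-free $(1\pm\epsilon)$-estimator using $O(\epsilon^{-2}\log^2n)$ bits.

The main result is its converse.

**Theorem 2 (leakage lower bound).** Let $f$ be integer-valued on $\mathbb N$, integer-valued on $\mathbb Z^d$, or continuous on $\mathbb R^d$. If $f$ is not a Lévy function, then for each constant $\kappa\ge1$, every $\kappa$-estimator with leakage $\delta$ satisfies
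$$Ps=\Omega_{f,\kappa}\big(\min\{n^{1/3},\log(1/\delta)\}\big).$$
The hard streams have $O(n)$ updates, with increments from a fixed finite set.

We assume integrality on discrete domains because, if the non-zero values of $f$ are rationally independent, $f(\mathbf x)$ already reveals how often each value occurs.

**Theorem 3 (matching upper bound).** Let $f:\mathbb Z\to\mathbb R_+$ satisfy $1\le f(x)\le B$ for all $x\ne0$, where $B$ is a constant. For $0\le\delta\le1/2$, on streams with $\|\mathbf x\|_\infty\le n^C$, there is a one-pass $(1\pm\epsilon)$-estimator with leakage $\delta$ that uses
$$\epsilon^{-2}\min\{n^{1/3},\log(1/\delta)\}\cdot\operatorname{polylog}(n/\epsilon)\ \text{ bits}.$$

Thus Theorem 2 is tight up to polylogarithmic factors for the 0-1-5 function, in both incremental and turnstile streams.

**Theorem 4 (emulation lower bound).** Suppose $G:\mathbb N\to\mathbb R_+$ is not the restriction of a Laplace exponent. For every sufficiently small $t>0$ there is an $\epsilon>0$ with the following property. Any algorithm whose acceptance probability on every incremental stream lies in
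$$\big[\,e^{-(1+\epsilon)tG(\mathbf x)}-\delta,\ \ e^{-(1-\epsilon)tG(\mathbf x)}+\delta\,\big]$$
satisfies $Ps=\Omega_{G,t}(\min\{n,\log(1/\delta)\})$.

For one-pass incremental streams, the theorems give three kinds of behavior.

| Function | Leak-free estimation, constant $\epsilon$ | Cell, small fixed $t$ |
|---|---|---|
| $\sqrt x$, $\ \log(1+x)$ | $O(\log^2n)$ bits | 1 bit [PW24] |
| $\min\{x,2\}$, $\ x^2$ | $O(\log^2n)$ bits | $\Omega(n)$ bits |
| 0-1-5 | $\tilde\Theta(n^{1/3})$ bits | $\Omega(n)$ bits |

These are lower bounds on exactness. They exceed $\log n$ asymptotically only when $\delta$ is superpolynomially small, and Theorem 3 shows that Theorem 2 must depend on $\delta$ in essentially this way.

### 1.3 Organization

Section 2 collects standard facts. Sections 3, 4, 5, and 6 prove Theorems 1, 2, 3, and 4, respectively. Section 7 lists open problems.

## 2 Preliminaries

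### 2.1 Lévy Functions and Laplace Exponents

A Lévy function has a process $(X_t)$ with $\mathbb Ee^{i\langle y,X_t\rangle}=e^{-tf(y)}$ for $y\in M$. We use the classical description of these functions by negative definiteness.

**Fact 1** (Schoenberg, Lévy–Khintchine; see [BF75]). A function $f:\mathbb Z^d\to\mathbb R_+$, or a continuous $f:\mathbb R^d\to\mathbb R_+$, with $f(0)=0$ is a Lévy function if and only if it is even and
$$\sum_{a,b}c_ac_bf(a-b)\le0\tag{1}$$
for all finitely supported real $c$ with $\sum_ac_a=0$. A function on $\mathbb N$ is a Lévy function if and only if its even extension to $\mathbb Z$ is.

The 0-1-5 function violates (1) with $c=(1,-2,1)$.

For a continuous example, $\sqrt{1+x^2}-1$ is a Lévy function by subordination, but the similar Huber loss is not. Indeed, if $f(x)=ax^2+\int(1-\cos ux)\,\nu(du)$, then $4f(x)-f(2x)=2\int(1-\cos ux)^2\,\nu(du)$. So a Lévy function that is quadratic near $0$ is quadratic everywhere.

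A *Laplace exponent* has the form
$$G(x)=c\,\mathbf 1\{x>0\}+\gamma_0x+\int_0^\infty(1-e^{-ux})\,\nu(du),\tag{2}$$
with $c,\gamma_0\ge0$ and $\int\min\{u,1\}\,\nu(du)<\infty$. It is concave, and is either strictly increasing or constant on $(0,\infty)$. Hence $x^2$ and $\min\{x,2\}$ are not restrictions of Laplace exponents to $\mathbb N$. Both are Lévy functions, the latter because $(1-|x|/2)_+$ is a characteristic function.

### 2.2 Rectangles and Two Inequalities

**Fact 2.** Suppose $k$ players each turn a private input into a segment of the stream. Fix the oracle and every player's coins. The *transcript*, consisting of the memory states at the ends of the $kP$ turns, takes at most $2^{kPs}$ values and determines the output. The input tuples producing a given transcript form a product set.

**Fact 3** (Markov). If $T$ is a real polynomial of degree at most $N$, then $\max_I|T'|\le(2N^2/|I|)\max_I|T|$ on every interval $I$.

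**Fact 4** (Le Cam [LeC60]). A sum of independent bits with means $p_i$ is within total variation distance $\sum_ip_i^2$ of $\mathrm{Poisson}(\sum_ip_i)$.

## 3 A Leak-Free Lévy-Tower

### 3.1 Estimation from Bits

All our estimators see only independent bits. If the mean of each bit is a function of $f(\mathbf x)$, the estimator is automatically leak-free. The parity sketch for Hamming distance [KOR00] is an early example of such a bit.

Let $J=\lceil C\log_2n\rceil$ and $y_j=2^{-j}f(\mathbf x)$. The following scan is adapted from [PW24].

**Lemma 1.** Suppose that for each $j\in\{0,\dots,J\}$ there is a bit with mean $\pi_j(y_j)$ whenever $1\le f(\mathbf x)\le2^j$. Suppose $\pi_j$ is known, $\pi_j'\ge\beta>0$ on $[0,1]$, and $\sum_{j:y_j\le1}\pi_j(y_j)\le V$. Then $O(1+V/(\beta\epsilon)^2)$ independent copies of each bit give a $(1\pm\epsilon)$-estimate with probability $0.99$.

*Proof.* By Chebyshev's inequality and a union bound, with probability $0.99$ the empirical mean is within $\beta\epsilon/8$ of $\pi_j(y_j)$ at every level with $y_j\le1$. Let $\hat y_j\in[0,1]$ be the point where $\pi_j$ is closest to the empirical mean. Then $|\hat y_j-y_j|\le\epsilon/8$ at those levels.

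Scan downward from $j=J$ and return $2^j\hat y_j$ at the first level with $\hat y_j\ge1/4$. Return $0$ if there is none. The scan stops no later than the level with $y_j\in(1/2,1]$. Where it stops we have $y_j\ge1/8$, so the relative error is at most $\epsilon$. ∎

### 3.2 Proof of Theorem 1

The convex hull of the $Q$th roots of unity contains the disc of radius $\rho=\cos(\pi/Q)$. So for every angle $\theta$ there is a random $Q$th root of unity with mean exactly $\rho e^{i\theta}$. Let $m=\lfloor n^C\rfloor$ and choose $Q=\operatorname{poly}(n)$ with $\rho^m\ge1-1/(J+2)$.

A register at level $j$ holds a $Q$th root of unity $Z$, initially $1$. The oracle supplies independent copies $X^{(v)}$ of $X_{2^{-j}}$, separately for each register. On update $(v,y)$, multiply $Z$ by a fresh random root with mean $\rho\exp(i\langle y,X^{(v)}\rangle)$. We also count the number $m'$ of updates. Conditioning first on the oracle gives
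$$\mathbb EZ=\rho^{m'}\prod_v\mathbb Ee^{i\langle\mathbf x(v),X^{(v)}\rangle}=\rho^{m'}e^{-y_j}.$$

At query time, emit $1$ with probability $(1-\rho^{m-m'}\operatorname{Re}Z)/2$. On every stream, this bit has mean $\pi(y_j)$, where $\pi(y)=(1-\rho^me^{-y})/2$. We have $\pi'\ge1/(4e)$ on $[0,1]$ and $\pi(y)\le y+1/(J+2)$. So Lemma 1 applies with $V=O(1)$.

There are $O(\epsilon^{-2}\log n)$ registers of $O(\log n)$ bits each. Sketches merge by multiplying registers and adding counters. ∎

## 4 The Leakage Lower Bound

Throughout this section $f$ satisfies the hypotheses of Theorem 2.

### 4.1 Tests

**Definition 2.** A *$k$-player test of width $\ell$* consists of:

* finite input sets $I_1,\dots,I_k$ and *labels* $y_i:I_i\to M^\ell$;
* a row vector $U_0\in\mathbb C^{I_1}$, matrices $U_i\in\mathbb C^{I_i\times I_{i+1}}$ for $1\le i<k$, and a column vector $U_k\in\mathbb C^{I_k}$, all of Euclidean operator norm at most $1$.

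An input tuple $\xi$ has *weight* and *value*
$$W(\xi)=U_0(\xi_1)U_1(\xi_1,\xi_2)\cdots U_k(\xi_k),\qquad F(\xi)=f\big(y_1(\xi_1)+\dots+y_k(\xi_k)\big),$$
where $f$ denotes the moment of a vector in $M^\ell$. The *mass* of the test is $\sum_\xi|W(\xi)|$. The test is *integral* if $F(\xi)\in\mathbb N$ whenever $W(\xi)\ne0$. Its *polynomial* is then
$$q(w)=\sum_\xi W(\xi)\,w^{F(\xi)}.$$

Using operator norms to make discrepancy bounds multiply is a standard idea [LSŠ08]. Chains of contractions play a related role in [ABP19].

**Lemma 2.** Take a test of width at most $n$. Let $a(\xi)$ be the probability that an algorithm accepts when the players insert their labels in order. Then $|\sum_\xi W(\xi)a(\xi)|\le2^{kPs}$.

*Proof.* The sum of $W$ over a product set is $U_0\Pi_1U_1\cdots\Pi_kU_k$ for coordinate projections $\Pi_i$. It therefore has modulus at most $1$. Apply Fact 2 and average over the randomness. ∎

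**Lemma 3.** For fixed $k$, the set $\mathcal Q$ of polynomials of integral tests contains $1$ and is closed under:

1. products, under which widths add and masses multiply;
2. the *dilation* $q(w)\mapsto q(w^b)$ for integers $b\ge1$, which multiplies the width by $b$ and preserves the mass;
3. combinations $\alpha q+\alpha'\tilde q$ with complex $\alpha,\alpha'$ and $|\alpha|+|\alpha'|\le1$.

*Proof.* Singleton input sets with zero labels give $1$. For (1), take Kronecker products and concatenate labels. For (2), repeat each coordinate $b$ times.

For (3), pad the labels with zeros to a common width. Take disjoint unions of the input sets and direct sums of the inner matrices. Use the end vectors $(\sqrt\alpha\,U_0,\sqrt{\alpha'}\,\tilde U_0)$ and $(\sqrt\alpha\,U_k,\sqrt{\alpha'}\,\tilde U_k)$. Tuples that mix the two tests have weight zero. ∎

Players with one input and a zero label can be appended, so finitely many tests may be assumed to share the same $k$.

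### 4.2 Moving the Moment Down

**Lemma 4.** There is a test with $\sum_\xi W(\xi)=1$ and $\sum_\xi W(\xi)F(\xi)<0$. If $M$ is a group, it has two players.

*Proof.* First let $M$ be a group. Give both players a finite set $I\subset M$, with labels $a$ and $-b$ for inputs $a$ and $b$. Then $F(a,b)=f(a-b)$.

Suppose (1) fails for a unit vector $c$ supported on $I$. Let $U_1=\mathrm{Id}-cc^{\mathsf T}$, and let every entry of $U_0$ and $U_2$ be $|I|^{-1/2}$. Then $\sum W=1$ and
$$\sum WF=-|I|^{-1}\sum_{a,b}c_ac_bf(a-b)<0 .$$

Otherwise, by Fact 1, $f(a)\ne f(-a)$ for some $a$. Take $I=\{0,a\}$, let $U_1$ be the rotation by $\phi$, and put $U_2=(1,1)^{\mathsf T}/\sqrt2$ and $U_0=(U_1U_2)^{\mathsf T}$. Then $\sum W=1$ and $\sum WF=\frac\phi2(f(a)-f(-a))+O(\phi^2)$. This is negative for a small $\phi$ of the appropriate sign.

Now let $M=\mathbb N$. By Fact 1 there is a zero-sum $c$ with $\sum c_ac_bf(|a-b|)>0$. Choose $\eta>0$ such that this sum exceeds $\eta f(1)$, and put
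$$h(z)=\sum_{a,b}c_ac_bz^{|a-b|}+\eta(1-z).$$
On the unit circle,
$$\operatorname{Re}h(z)=\Big|\sum_ac_az^a\Big|^2+\frac\eta2|1-z|^2 .$$
Also $|h(z)|=O(|1-z|)$ there, because $h(1)=0$. So for small $\eta'>0$, the polynomial $g=1-\eta'h=\sum_jg_jz^j$ satisfies $|g|\le1$ on the circle. Moreover $g(1)=1$ and $\sum_jg_jf(j)<0$.

We realize $g$ by the lattice factorization of lossless filters [Vai93]. Let $k=\deg g$ and $D(z)=\operatorname{diag}(1,z)$. By the Fejér–Riesz theorem, there is a polynomial $\tilde g$ of degree at most $k$ such that $\mathbf g=(g,\tilde g)^{\mathsf T}=\sum_j\mathbf g_jz^j$ has norm $1$ on the circle.

The coefficient of $z^k$ in $\|\mathbf g\|^2$ shows that $\mathbf g_0\perp\mathbf g_k$. Choose a unitary $U$ such that $U^*\mathbf g_0$ lies on the first axis and $U^*\mathbf g_k$ on the second. Then $D(z)^{-1}U^*\mathbf g(z)$ is a polynomial vector of degree at most $k-1$, again of norm $1$ on the circle. By induction,
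$$g(z)=U_0D(z)U_1\cdots D(z)U_k$$
with unit end vectors and unitary inner matrices.

Give each player the inputs $0$ and $1$, with labels $0$ and $1$. The tuples summing to $j$ have total weight $g_j$ and value $f(j)$, as required. ∎

**Lemma 5.** After dividing $f$ by a positive constant, the following hold.

1. Some $a_0\in M$ has $f(a_0)=1$. In particular, $w\in\mathcal Q$.
2. Some $q_-\in\mathcal Q$ has $q_-(1)=1$ and $q_-'(1)<0$.
3. There are labels for two players with inputs $\{0,1\}$ whose values $F_{ab}$ are integers, and for which $r=|F_{00}+F_{11}-F_{01}-F_{10}|$ is non-zero.

*Proof.* A non-negative additive function is zero on a group and linear on $\mathbb N$, so it is a Lévy function. Hence $f(a+a')\ne f(a)+f(a')$ for some $a,a'$. The labels $\{0,a\}$ and $\{0,a'\}$ give a $2\times2$ table of values with non-zero mixed difference. Lemma 4 gives a second table of values.

When $f$ is continuous on $\mathbb R^d$, both tables have two players, and we perturb them to be rational. By the intermediate value theorem, $f(b)$ and $f(b)+f(-b)$ each take all sufficiently small non-negative values. For each entry $(\xi_1,\xi_2)$, append three coordinates:

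* player 1 writes $(b,b',0)$ if its input is $\xi_1$;
* player 2 writes $(-b,0,b'')$ if its input is $\xi_2$;
* on other inputs they write zeros.

This adds $f(b)+f(b')$ to row $\xi_1$, adds $f(-b)+f(b'')$ to column $\xi_2$, and subtracts $f(b)+f(-b)$ from their common entry. Choose $b$ so that the original entry minus $f(b)+f(-b)$ is rational. Then choose $b',b''$ so that the row and column additions are rational. All these changes can be arbitrarily small, so the mixed difference stays non-zero and $\sum WF$ stays negative.

In every case, both tables are now rational, and some $u=f(a_0)$ is a positive rational. Let $D$ be a common denominator of $u$ and all table entries. Repeat every coordinate $Du$ times and divide $f$ by $u$. Each entry $F$ becomes the integer $DF$. ∎

We keep this normalization and fix $k$ and $r$.

### 4.3 Isolating Two Values of the Moment

The next lemma is the heart of the proof. It gives a test whose weights cancel at every value of the moment except two, where they are exponentially large. From now on $z=w^r$.

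**Lemma 6.** There is a $\lambda>1$ such that $\lambda^Az^A(1-z)\in\mathcal Q$ for every sufficiently large integer $A$.

*Proof.* Put $\|q\|=\inf\{\alpha>0:q\in\alpha\mathcal Q\}$. By Lemmas 3 and 5, this is a submultiplicative seminorm on $\mathbb C[w]$ with $\|w\|\le1$, and $\|q\|<1$ implies $q\in\mathcal Q$. Every $q\in\mathcal Q$ has $|q(1)|=|U_0\cdots U_k|\le1$, so $\|1\|=1$.

Quotient by the null space and complete, obtaining a commutative unital Banach algebra. By spectral mapping, every $\zeta$ in the spectrum of $w$ satisfies $|q(\zeta)|\le1$ for all $q\in\mathcal Q$.

*Step 1: the spectrum of $z$ meets the unit circle at most at $1$.* Use the table of Lemma 5(3), end vectors $(1,1)/\sqrt2$, and any unitary $U$. This gives
$$q_U(w)=\tfrac12\sum_{a,b}U_{ab}\,w^{F_{ab}}\in\mathcal Q .$$
Let $|\zeta|=1$ and $\zeta^r\ne1$. The matrix $(\zeta^{F_{ab}})$ is non-singular and has Frobenius norm $2$, so its trace norm exceeds $2$. Hence $|q_U(\zeta)|>1$ for some $U$, and $\zeta$ is not in the spectrum of $w$.

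*Step 2: the resolvent of $z$ has at most a simple pole at $1$.* Let $c=(1,-1)^{\mathsf T}/\sqrt2$ and $U_\pm=\mathrm{Id}+(\pm i-1)cc^{\mathsf T}$. The four polynomials $w$, $q_-$, $q_{U_+}$, $q_{U_-}$ all equal $1$ at $1$. Their derivatives there are a positive real, a negative real, and two numbers with imaginary parts $r/4$ and $-r/4$. The origin is interior to the convex hull of these derivatives.

So there is an $\eta>0$ such that, for every $\zeta\ne1$ close enough to $1$, one of the four polynomials satisfies
$$|q(\zeta)|\ge\operatorname{Re}q(\zeta)\ge1+\eta|\zeta-1| .$$
By dilation, $\|q(z)\|\le1$. Thus $q(\zeta)-q(z)$ has an inverse of norm at most $1/(\eta|\zeta-1|)$. It also equals $\zeta-z$ times a polynomial in $\zeta$ and $z$. Therefore $\zeta-z$ is invertible, and $\|(\zeta-z)^{-1}\|=O(1/|\zeta-1|)$.

*Step 3: move the contour.* By Steps 1 and 2, the spectrum of $z$ with $1$ removed is a compact subset of the open unit disc. By Step 2, $(1-\zeta)(\zeta-z)^{-1}$ has a removable singularity at $1$. So it extends holomorphically to a neighborhood of $\{|\zeta|\ge\rho\}$ for some $0<\rho<1$. In the identity
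$$z^A(1-z)=\frac1{2\pi i}\oint_{|\zeta|=2}\zeta^A(1-\zeta)(\zeta-z)^{-1}\,d\zeta,$$
shrink the contour to $|\zeta|=\rho$. This gives $\|z^A(1-z)\|=O(\rho^A)$. Any $\lambda\in(1,1/\rho)$ works. ∎

### 4.4 Proof of Theorem 2

We approximate an acceptance probability by a univariate polynomial, as Razborov [Raz03] did for symmetric predicates. Here the approximation comes from Lemma 6.

**Parameters.** Fix $A$ large enough for Lemma 6, and so that
$$\theta:=3\lambda^{-A}+6e^{-A/2}+4(0.8)^{4A^2}\le\frac1{2e(4A^2+1)}.\tag{3}$$
Fix a test for $\lambda^Az^A(1-z)$, of width $\ell$ and mass $\mu$. Put
$$N=\lfloor c\min\{n^{1/3},\log(1/\delta)\}\rfloor,\qquad K=4A^2N,\qquad L=300\kappa^2N^2 .$$
The constant $c>0$ is chosen so that $3KL(r+\ell)\le n$ and $\delta\mu^N\le1$. We may assume that $N$ exceeds any given constant, since otherwise the theorem is trivial. Suppose for a contradiction that $kPs\le N$.

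Say that the estimator *accepts* if its output exceeds $3\kappa rK$. For $j\in\mathbb N$, let $\Lambda(w^j)$ be its acceptance probability on one fixed stream of moment $j$, or $0$ if there is no such stream. Extend $\Lambda$ linearly and continuously to absolutely summable power series.

Every stream of moment $j$ is accepted with probability within $\delta$ of $\Lambda(w^j)$. By Lemma 2, an integral test of width at most $n$ therefore satisfies
$$|\Lambda(q)|\le2^N+\delta\cdot\text{mass}.$$

**Differences at every scale.** Let $b_1,\dots,b_N,S\in\mathbb N$ satisfy $A\sum_ib_i\le S\le3KL$. We claim that
$$\Big|\Lambda\Big(z^S\prod_{i=1}^N(1-z^{b_i})\Big)\Big|\le(2^N+1)\lambda^{-AN}.\tag{4}$$
This is trivial if some $b_i=0$. Otherwise, multiply the dilations of the fixed test by $b_1,\dots,b_N$, and then multiply by $z^{S-A\sum b_i}$. The resulting test has mass $\mu^N$ and width at most $(r+\ell)S\le n$. This proves (4).

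**Smoothing.** For real $y\ge1$, let $\gamma_y=(1+y(1-z))^{-1}$. This is the generating function of a geometric variable on $\mathbb N$ with mean $y$. Define
$$\varphi(y)=\Lambda(\gamma_y^K)\in[0,1].$$
Differentiate in the algebra of absolutely summable series, using $\gamma_y-1=-y(1-z)\gamma_y$:
$$\varphi^{(N)}(y)=\frac{K(K+1)\cdots(K+N-1)}{y^N}\,\Lambda\big(\gamma_y^K(\gamma_y-1)^N\big).\tag{5}$$

Let $b_1,\dots,b_N$ be independent geometric variables of mean $y$, and let $S$ be the sum of $K$ further independent copies. Up to sign, the last factor of (5) is $\mathbb E\,\Lambda\big(z^S\prod_i(1-z^{b_i})\big)$.

The generating function gives $\mathbb Ee^{b_1/(2y)}\le3$ and $\mathbb Ee^{-b_1/y}\le0.62$ for $y\ge1$. Hence
$$\Pr\Big[\sum_ib_i>ANy\Big]\le(3e^{-A/2})^N,\qquad\Pr\big[S\notin[Ky/4,\,3Ky]\big]\le2(0.8)^K.\tag{6}$$
For $y\le L$, inequality (4) applies outside these two events. On them, the left side of (4) is still at most $2^N$. So the last factor of (5) has modulus at most $\theta^N$.

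Since $K\cdots(K+N-1)\le N!\,(e(4A^2+1))^N$, inequality (3) gives
$$|\varphi^{(N)}(y)|\le N!\,(2y)^{-N}\qquad(1\le y\le L).$$

**The polynomial.** Let $T$ be the Taylor polynomial of $\varphi$ at $L$, of degree less than $N$. For $y\in[1,L]$,
$$|\varphi(y)-T(y)|\le\int_y^L\frac{(u-y)^{N-1}}{(N-1)!}\cdot\frac{N!}{(2u)^N}\,du\le N2^{-N}\ln L\le0.01 .$$
In particular, $|T|\le2$ on $[1,L]$.

Now $\varphi(y)=\mathbb E\,\Lambda(w^{rS})$. When $S\in[Ky/4,3Ky]$, the moment $rS$ is attained by $rS\le n$ copies of $a_0$. For large $N$ it lies in the promised range of Problem 1, also before normalization. Accuracy and (6) give
$$\varphi(1)\le\tfrac13+2(0.8)^K,\qquad\varphi(13\kappa^2)\ge\tfrac23-2(0.8)^K .$$
So $T(13\kappa^2)-T(1)\ge1/4$. But Fact 3 bounds this difference by
$$13\kappa^2\cdot\frac{4N^2}{L-1}<\frac14 .$$
This contradiction shows that $kPs>N$. ∎

## 5 The 0-1-5 Problem in $\tilde O(n^{1/3})$ Bits

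We prove Theorem 3. Fix a prime $p=\operatorname{poly}(n)$ larger than $2n^C$. We regard $\mathbf x$ as a vector over $\mathbb F_p$, evaluating $f$ on centered representatives.

### 5.1 Unbiased Sparse Recovery

Ordinary sparse recovery errs with a probability that depends on the input, and this would leak. The following version has no bias.

**Lemma 7.** Let $1\le n'\le n$ and $K\ge1$. Suppose $H:\mathbb F_p^{n'}\to[-1,1]$ vanishes on vectors with more than $K$ non-zero entries. There is a linear sketch of $O(K\log n)$ bits that yields, for every $\mathbf x$, a bit with mean exactly $\frac12-\frac16H(\mathbf x)$.

*Proof.* Let $\mathcal S$ be the set of $K$-sparse vectors, so $2\le|\mathcal S|\le(np)^K$. Let $Q=p^\ell$ be the least power of $p$ with $Q\ge|\mathcal S|^3$. For a uniformly random $\ell\times n'$ matrix $A$, put
$$Y_A=\sum_{\mathbf y\in\mathcal S}H(\mathbf y)\,\frac{\mathbf 1\{A\mathbf y=A\mathbf x\}-1/Q}{1-1/Q}.$$
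Then $\mathbb EY_A=H(\mathbf x)$ and $|Y_A|\le|\mathcal S|$. If $A$ is injective on $\mathcal S$, then $|Y_A|\le2$. Injectivity fails with a probability $\alpha\le1/|\mathcal S|$ that does not depend on $\mathbf x$.

Draw $A_1$ conditioned on injectivity and $A_2$ conditioned on its failure. Store $A_1\mathbf x$ and $A_2\mathbf x$. The variable $Y=(1-\alpha)Y_{A_1}+\alpha Y_{A_2}$ has mean $H(\mathbf x)$, and $|Y|\le3$ always. Emit $1$ with probability $\frac12-\frac16Y$. ∎

### 5.2 Bounded Estimators for a Polynomial in the Moment

Put $k=\lceil5Bn^{1/3}\rceil$ and $N=\lfloor k/B\rfloor$, and let $0<\sigma\le k/(320B^2n)$. In place of the tower's exponential response, we use a damped Laguerre polynomial:
$$\Psi(x)=e^{-2x}\sum_{j=0}^N\binom Nj\frac{(-x)^j}{j!}=\mathbb E_{|\zeta|=\rho}\big[(1+1/\zeta)^Ne^{-(2+\zeta)x}\big].\tag{7}$$
Here $\zeta$ is uniform on a circle of any radius $\rho>0$. The identity follows by taking the constant term in $\zeta$.

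Write $e_i$ for the elementary symmetric polynomials and $(m)_i$ for falling factorials. For $k\le r<2k$, $m>r$, and $\mathbf u\in[1,B]^r$, define
$$h_m(\mathbf u)=\sum_{i=0}^r\Psi^{(i)}(0)\,\frac{(\sigma n)^i\,e_i(\mathbf u)}{(m-1)_i}.$$

**Lemma 8.** $|h_m(\mathbf u)|\le2$.

*Proof.* Let $\Gamma\sim\mathrm{Gamma}(m,1)$, so that $\mathbb E\Gamma^{-i}=1/(m-1)_i$. Put $a_i=\sigma nu_i/\Gamma$. By (7), $h_m(\mathbf u)=\mathbb E_\Gamma Z$, where
$$Z=\mathbb E_{|\zeta|=\rho}\Big[(1+1/\zeta)^N\prod_{i=1}^r\big(1-a_i(2+\zeta)\big)\Big].$$
We may choose $\rho$ depending on $\Gamma$. Let $S=\sum_ia_i$. The $a_i$ are within a factor $B$ of one another, so $\sum_ia_i^2\le BS^2/k$.

If $\Gamma\ge k/20$, then $S\le k/(8B)$. Take $\rho^2=N/S$, so that $N\operatorname{Re}(1/\zeta)=S\operatorname{Re}\zeta$. Apply $|1+x|\le\exp(\operatorname{Re}x+|x|^2/2)$ to every factor. The logarithm of the modulus of the integrand is at most
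$$\frac S2-2S+\frac{BS^2}k\Big(4+\frac NS\Big)=S\Big(-\frac32+\frac{4BS}k+\frac{BN}k\Big)\le0 .$$
Thus $|Z|\le1$.

If $\Gamma<k/20$, take $\rho=1$. Then
$$|Z|\le2^N(1+3\sigma nB/\Gamma)^r\le\big(k/(8\Gamma)\big)^r .$$
Since $\mathbb E\Gamma^{-r}\le1/r!\le(e/k)^r$, this case contributes at most $(e/8)^r\le1$. ∎

The next construction is a form of inverse binomial sampling [Hal45]. Let $\mathbf v=(v_1,v_2,\dots)$ be independent uniform indices in $[n]$. Call $i\le m$ a *hit* if $\mathbf x(v_i)\ne0$.

Suppose there are exactly $r+1$ hits, with $k\le r<2k$. Let $\mathbf u$ list the values $f(\mathbf x(v_i))$ at the first $r$ hits, and put
$$H_{m,\mathbf v}(\mathbf x)=\frac{r+1}k\,h_m(\mathbf u).$$
In all other cases put $H_{m,\mathbf v}(\mathbf x)=0$. By Lemma 8, $|H_{m,\mathbf v}|\le4$.

Let $R$ be the average, over $k\le r<2k$, of the Taylor polynomials of $\Psi$ at $0$ of order $r$.

**Lemma 9.** For $\mathbf x\ne0$, we have $\sum_{m\ge1}\frac1m\mathbb E_{\mathbf v}H_{m,\mathbf v}(\mathbf x)=R(\sigma f(\mathbf x))$.

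*Proof.* Let $\alpha$ be the fraction of non-zero coordinates. Given the positions of the hits, their values are independent with mean $f(\mathbf x)/(\alpha n)$. Hence
$$\mathbb E\,(\sigma n)^ie_i(\mathbf u)=\binom ri\big(\sigma f(\mathbf x)/\alpha\big)^i .$$
The negative binomial series gives
$$\sum_{m>r}\frac{r+1}m\binom m{r+1}\frac{\alpha^{r+1}(1-\alpha)^{m-r-1}}{(m-1)_i}=\frac{\alpha^{r+1}}{(r)_i}\sum_{m>r}\binom{m-1-i}{r-i}(1-\alpha)^{m-r-1}=\frac{\alpha^i}{(r)_i}.$$
The product of these two expressions is $(\sigma f(\mathbf x))^i/i!$, in which $\alpha$ no longer appears. Multiply by $\Psi^{(i)}(0)$, sum over $i\le r$, and average over $r$. ∎

### 5.3 Proof of Theorem 3

We supply the bits for Lemma 1.

**Levels with $2^j<k$.** Apply Lemma 7 to $H(\mathbf x)=\max\{0,1-2^{-j}f(\mathbf x)\}$, which vanishes unless $\mathbf x$ is $k$-sparse. The mean of the bit depends only on $f(\mathbf x)$, and its slope in $y_j\in[0,1]$ is $1/6$.

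**Levels with $2^j\ge k$.** Take $\sigma=2^{-j}/(4(N+2))$. This is admissible because $N+2\ge k/B$ and $k^3\ge125B^3n$.

Let $m_{\mathbf v}$ be the first time at which every index has occurred more than $2k$ times. Then $H_{m,\mathbf v}$ is identically zero for $m\ge m_{\mathbf v}$. By Jensen's inequality and the coupon collector bound,
$$W:=\mathbb E\sum_{m<m_{\mathbf v}}\frac1m\le1+\ln\mathbb Em_{\mathbf v}=O(\log n).$$

Using the oracle, draw $(m,\mathbf v)$ with density $\mathbf 1\{m<m_{\mathbf v}\}/(mW)$ relative to counting measure times the law of $\mathbf v$. The function $H_{m,\mathbf v}/4$ depends only on the restriction of $\mathbf x$ to $\{v_1,\dots,v_m\}$. It vanishes unless that restriction is $2k$-sparse. Lemmas 7 and 9 therefore give a bit with mean
$$\frac12-\frac{R(\sigma f(\mathbf x))}{24W}$$
when $f(\mathbf x)>0$, and mean $1/2$ when $f(\mathbf x)=0$. This depends only on $f(\mathbf x)$.

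We have $\Psi'(0)=-(N+2)$ and $|\Psi^{(i)}(0)|\le(N+2)^i$. So for $y\in[0,1]$,
$$\frac d{dy}R\Big(\frac y{4(N+2)}\Big)\le-\frac14+\frac{e^{1/4}-1}4\le-\frac16 .$$
Lemma 1 applies with $1/\beta=O(\log n)$ and $V=O(\log n)$. The resulting estimator is leak-free and uses $O(\epsilon^{-2}n^{1/3}\log^5n)$ bits.

**Positive leakage.** At level $j$, put $t=2^{-j}$ and keep each coordinate independently with probability $\alpha=1-e^{-tB}$. The product
$$\prod_{v\text{ kept}}\Big(1-\frac{1-e^{-tf(\mathbf x(v))}}\alpha\Big)$$
has mean $e^{-tf(\mathbf x)}$. By concavity, each non-zero coordinate contributes a factor in $[0,1-1/B]$. Replace the product by $0$ when more than $K$ non-zero coordinates are kept. This changes it by at most $e^{-K/B}$.

Lemma 7 now gives a bit with mean within $e^{-K/B}$ of $\frac12-\frac16e^{-y_j}$. Lemma 1 uses $O(\epsilon^{-2}\log^2n)$ such bits in total. For $K=O(\log(\log n/(\epsilon\delta)))$, their joint law is within $\delta/2$ of the law with the ideal means. The leakage is then at most $\delta$, and the success probability is at least $0.99-\delta/2\ge2/3$.

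Use whichever of the two estimators is smaller. ∎

## 6 Emulation and Subordinators

### 6.1 Mixed Poisson Distributions

Let $\nu_t$ be the distribution on $\mathbb N$ with $\nu_t(j)\propto e^{-tG(j)}/j!$.

**Lemma 10.** Suppose $G$ is not the restriction of a Laplace exponent. For every sufficiently small $t>0$, there are $H:\mathbb N\to[0,1]$ and $\gamma>0$ such that
$$\mathbb E_{\nu_t}H\ge h_0+5\gamma,\qquad\text{where }h_0=\sup_{u\ge0}\mathbb EH(\mathrm{Poisson}(u)).$$

*Proof.* The mixtures of Poisson distributions form a convex set. This set is closed in $\ell_1$: if such mixtures converge, their mixing measures are tight, and a weak limit point represents the limit. By the Hahn–Banach theorem, it suffices to show that $\nu_t$ is not such a mixture for any small $t$.

Suppose instead that it is one along a sequence $t\to0$. Then $e^{-tG(j)}=\int u^j\,\mu_t(du)$ for a positive measure $\mu_t$ on $[0,\infty)$. Taking $j=0$ shows that $\mu_t$ is a probability measure. Its moments are bounded, so it is supported on $[0,1]$. Hence
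$$\frac{1-e^{-tG(j)}}t=\int_{[0,1]}(1+u+\dots+u^{j-1})\,\frac{(1-u)\,\mu_t(du)}t .$$

The measures $(1-u)\mu_t(du)/t$ have mass at most $G(1)$. A weak limit point $\mu$ satisfies $G(j)=\int(1+\dots+u^{j-1})\,\mu(du)$. This has the form (2). The atom at $0$ gives $c$, the atom at $1$ gives $\gamma_0$, and the image of $\mu(du)/(1-u)$ on $(0,1)$ under $-\ln$ gives $\nu$. This contradicts the hypothesis. ∎

### 6.2 Proof of Theorem 4

**Parameters.** Fix $t,H,\gamma$ from Lemma 10. For an integer $k$, let $X\sim\mathrm{Binomial}(k,1/k)$. Let $\nu_\pm$ be its law reweighted by $e^{-(1\pm\epsilon)tG}$. The normalizing constants satisfy $Z_\pm\ge\Pr[X=0]\ge1/4$ for $k\ge2$.

As $k\to\infty$, the law of $X$ tends to $\mathrm{Poisson}(1)$. So we can choose first a large $k$ and then a small $\epsilon>0$ such that
$$k^{-1/3}+\frac{12}{\ln k}\le\gamma,\qquad\mathbb E_{\nu_-}H\ge h_0+4\gamma,\qquad Z_-/Z_+\le e^{\gamma^2}.$$

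By using only $\min\{n,\lfloor\log_8(1/\delta)\rfloor\}$ coordinates and renaming that number $n$, we may assume $\delta\le8^{-n}$. We may also assume that $n$ is large. Suppose for a contradiction that $kPs\le n$.

Let $(b_{iv})$ be a $k\times n$ array of independent bits of mean $1/k$, and call its law $\pi$. Player $i$ inserts row $i$, so $\mathbf x(v)=\sum_ib_{iv}$. Let $\mathcal E$ be the event of acceptance, and put $\bar H=\frac1n\sum_vH(\mathbf x(v))$. We bound $\mathbb E[\bar H\mid\mathcal E]$ in two ways.

**From the acceptance guarantee.** First,
$$\Pr[\mathcal E]\ge Z_+^n-\delta\ge Z_+^n/2\ge8^{-n}.$$
Hoeffding's inequality under $\nu_-^{\otimes n}$ gives
$$\Pr[\mathcal E,\ \bar H<h_0+3\gamma]\le Z_-^ne^{-2\gamma^2n}+\delta .$$
So $\Pr[\bar H<h_0+3\gamma\mid\mathcal E]\le2e^{-\gamma^2n}+2^{1-n}\le\gamma$. Since $h_0+3\gamma\le1$,
$$\mathbb E[\bar H\mid\mathcal E]\ge h_0+2\gamma.\tag{8}$$

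**From the space bound.** We use a chain-rule argument in the style of information complexity [BJKS04]. Let $\mathcal R$ consist of the algorithm's randomness and the transcript. It determines whether $\mathcal E$ occurs.

Given $\mathcal R$, the array has law $\pi$ conditioned on a product set, whose measure we denote by $\pi(\mathcal R)$. In particular, the rows remain independent, and the divergence of this law from $\pi$ is $\ln(1/\pi(\mathcal R))$. By Fact 2, $\mathbb E[1/\pi(\mathcal R)]\le2^{kPs}$. Jensen's inequality gives
$$\mathbb E\big[\ln(1/\pi(\mathcal R))\mid\mathcal E\big]\le\ln(2^n\cdot8^n)\le3n .$$

Given $\mathcal R$ and the columns before $v$, the bits of column $v$ are independent. Call their means $p_{iv}$. Let $D(p)$ be the divergence of $\mathrm{Bernoulli}(p)$ from $\mathrm{Bernoulli}(1/k)$. By the chain rule,
$$\sum_{i,v}\mathbb E[D(p_{iv})\mid\mathcal E]\le3n .$$

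If $p\ge k^{-2/3}$, then $D(p)\ge p\ln(pk)-p\ge p(\ln k)/4$, because $\ln k\ge12$. So every $p\in[0,1]$ satisfies $p^2\le k^{-4/3}+4D(p)/\ln k$. It follows that
$$\frac1n\sum_{i,v}\mathbb E[p_{iv}^2\mid\mathcal E]\le k^{-1/3}+\frac{12}{\ln k}\le\gamma .$$

By Fact 4, the conditional mean of $H(\mathbf x(v))$, given $\mathcal R$ and the earlier columns, is at most $h_0+\sum_ip_{iv}^2$. Therefore $\mathbb E[\bar H\mid\mathcal E]\le h_0+\gamma$, contradicting (8). ∎

**Corollary 1.** Let $G$ be defined on $\mathbb N$. Suppose an algorithm with $O(1)$ passes and $o(n)$ bits outputs, on every incremental stream, one of the following:

* an $\mathrm{Exp}(G(\mathbf x))$ variable;
* a HyperLogLog register that is less than $j$ with probability $e^{-2^{-j}G(\mathbf x)}$;
* PCSA bits, the $j$th of which is zero with probability $e^{-2^{-j}G(\mathbf x)}$.

Then $G$ is the restriction of a Laplace exponent.

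*Proof.* Each output gives a $(G,2^{-j})$-cell for every fixed $j\ge1$. Apply Theorem 4 with $j$ large and $\delta=0$. ∎

## 7 Conclusion

Within the settings of Theorems 2 and 4, both classes used by Pettie and Wang have operational meanings. Real characteristic exponents are exactly the functions with leak-free estimators in polylogarithmic space. Laplace exponents are exactly the functions that have $(G,t)$-cells in sublinear space for every $t$. In each case there is a polynomial gap to all other functions.

We do not settle either conjecture of [PW24] as stated. Their sampling conjecture concerns the sampled index alone. Corollary 1 proves its conclusion, with $O(\log n)$ relaxed to $o(n)$ bits, for samplers that also report the exponential score, as the Lévy-Min-Sampler does.

### 7.1 Open Problems

1. Theorem 3 assumes that $f$ is bounded above and below away from the origin. Does every tractable function have a leak-free estimator of $\tilde O(n^{1/3})$ bits? The Huber loss is a natural first case.
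2. The incremental case of Lemma 4 uses a factorization specific to one variable. Does Theorem 2 hold for incremental streams over $\mathbb N^d$, with a suitable definition of Lévy function?
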